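# Approximation Ratios of Min-Sliced Transport Plans via Continued Fractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-sliced transport plans (min-STP) approximate optimal transport (OT) by sorting two point clouds along a learned scalar function. For uniform clouds of equal size, a sufficiently expressive slicer recovers OT. We ask how much an unrestricted slicer loses when the sizes $N\le M$ differ, and show that the answer is arithmetic. Let $A$ be the largest partial quotient in the continued fraction of $M/N$, ignoring the integer part. For the distance cost, the worst-case ratio of min-STP to OT is at least a constant times $A$ and at most a constant times $A+\log N$. It therefore has order $N$ when $M=N+1$, but order $\log N$ for typical sizes. Up to logarithmic factors, $A$ also determines the ratio for every cost exponent $p\le2$. This range is sharp: for $p>2$, the ratio grows polynomially for all coprime sizes.

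## 1 Introduction

Optimal transport turns a cost between points into a correspondence between distributions [6]. Because exact solvers scale poorly, several methods instead sort both clouds along a scalar function, called a slicer, and lift the one-dimensional plan to the original space [17, 2, 4]. Chapel et al. [3] optimize over nonlinear slicers. Liu et al. [1] develop this approach as min-STP and study how learned slicers transfer between tasks.

Existing exactness results suggest that expressive slicers lose nothing. Mahey et al. [2] show that linear slicers recover OT between generic clouds of equal size in sufficiently high dimension. Díaz Martín et al. [5] show that Kantorovich potentials are exact slicers for the distance cost, provided that a second transport problem selects among the slice-optimal couplings.

However, the plan computed in [1] is always a row and column permutation of one fixed matrix $T_{N,M}$. Such north-west corner plans usually miss some vertices of the transport polytope [6, Section 3.4.2]. The sizes $N,M$ and their greatest common divisor are also known to constrain the sparsity of optimal plans [7, 8]. To our knowledge, no previous work asks which pairs of sizes make this restriction costly.

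In this work, we answer that question. We reduce min-STP to a traveling salesman problem whose $k$-th step is weighted by the distance from $kM/N$ to the nearest integer. We then construct good tours by running Euclid's algorithm on the point cloud.

**Contributions.**

1. Determining the worst-case ratio for $p=1$ up to a constant factor whenever $A\gtrsim\log N$, which is the typical case.
2. Determining it up to logarithmic factors for all sizes and all $1\le p\le2$.
3. Proving that the ratio diverges along every sequence of coprime sizes, and does so polynomially when $p>2$.

## 2 Preliminaries

Let $X$ and $Y$ be disjoint sets of $N\le M$ points in a space with metric $c$. We call their points sources and targets, and write $\mu,\nu$ for their uniform measures. Put $\beta=M/N$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Constants in $\lesssim$ and $\asymp$ depend only on $p\in[1,\infty)$.

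**Definition 2.1. Optimal transport.** Give each source mass $\beta$ and each target mass $1$. Minimizing over couplings $\gamma$ of these masses, set
$$W:=M\,\mathrm{OT}_p^p(\mu,\nu)=\min_\gamma\sum_{x,y}\gamma_{xy}\,c(x,y)^p .$$

### 2.1 Sliced Transportation Plans

Let $T_{kj}$ be the length of $[(k-1)\beta,k\beta]\cap[j-1,j]$, so that $T/M$ is the matrix $T_{N,M}$ of [1]. An injective slicer orders the clouds as $x_1,\dots,x_N$ and $y_1,\dots,y_M$ and couples them by $T$. Every pair of orders comes from a slicer. After rescaling, that slicer satisfies any prescribed Lipschitz and uniform bounds. The minimum over the function class of [1] is therefore the following.

**Definition 2.2. min-STP and its approximation ratio.** Set
$$S:=M\,\text{min-STP}_p^p(\mu,\nu)=\min_{\text{orders of }X,\,Y}\ \sum_{k,j}T_{kj}\,c(x_k,y_j)^p .$$
Let $R_p(N,M)$ be the supremum of $S/W$ over clouds of these sizes in Euclidean spaces of any dimension.

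Both $S$ and $W$ are continuous in the points, so examples may use coincident points.

### 2.2 Continued Fractions

Suppose $N\nmid M$. Write $\beta=[a_0;a_1,\dots,a_n]$ with $a_n\ge2$, and define
$$A=\max_{1\le i\le n}a_i,\qquad D=\frac{N}{\gcd(N,M)}.$$
The convergents are $b_i/q_i$, with $q_{-1}=0$, $q_0=1$, $q_{i+1}=a_{i+1}q_i+q_{i-1}$ and $q_n=D$. Euclid's remainders are $r_{-1}=N$, $r_0=M\bmod N$ and $r_{i+1}=r_{i-1}-a_{i+1}r_i$. Put $\epsilon_i=r_i/N$. For $0\le i<n$, we use the standard facts [10]
$$q_i\beta-b_i=(-1)^i\epsilon_i,\qquad \frac1{2q_{i+1}}\le\epsilon_i\le\frac1{q_{i+1}},\qquad \|k\beta\|\ge\epsilon_i\quad(1\le k<q_{i+1}).\tag{1}$$
They imply
$$\|k\beta\|\ge\frac1{3Ak}\qquad(1\le k<D).\tag{2}$$

## 3 Method and Theoretical Results

### 3.1 Approximation Ratio

If $N$ divides $M$, then $R_p=1$ by Birkhoff's theorem. Our main result covers all other sizes.

**Theorem 3.1.** *Suppose $N\nmid M$.*

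1. *For every $p\ge1$, $\;R_p(N,M)\gtrsim A+\log\log(2D)$.*
2. *The following upper bounds hold, and remain valid in arbitrary metric spaces:*
$$R_p(N,M)\lesssim\begin{cases}A+\log D,&p=1,\\ A\log D,&1<p<2,\\ A\log^2D,&p=2.\end{cases}$$
3. *For every $p>2$, $\;R_p(N,M)\gtrsim D^{(p-2)/(6p)}$.*

The lower bounds also apply to averages of sliced plans. These include the Laplace-smoothed plan of [1], and its two-branch plan whenever the soft permutations are doubly stochastic.

### 3.2 Reduction to a Weighted Tour

The first step eliminates the larger cloud. Define
$$\mathcal T=\min_{\text{orders of }X}\ \sum_{k=1}^{N-1}\|k\beta\|\,c(x_k,x_{k+1})^p .$$

**Proposition 3.2.** *We have $\max(W,2^{1-p}\mathcal T)\le S\le\big(W^{1/p}+(2\mathcal T)^{1/p}\big)^p$.*

*Proof sketch of Theorem 3.1.* Long steps are cheap only where $k\beta$ is nearly an integer. For the lower bounds, we use clusters of $q_i$ sources and $b_i$ targets. OT moves only mass $\epsilon_i$ per cluster, while a tour has too few cheap steps with which to visit them all.

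For the upper bounds, we repeatedly concatenate lists of sources, following the construction of Sturmian words from a continued fraction [11]. The weights at the junctions decrease geometrically. The main task is to keep the lists distributed so that each finds partners nearby, without losing a constant factor at every stage. Complete proofs are in Appendices A–C.

### 3.3 Additive Error

On a bounded domain, a large ratio requires a small optimal cost.

**Proposition 3.3.** *For Euclidean clouds in $[0,1]^d$ with $d\ge2$,*
$$\text{min-STP}_2^2(\mu,\nu)-\mathrm{OT}_2^2(\mu,\nu)\le2(d+3)\,\frac{N^{1-2/d}}{M}.$$

## 4 Examples

**One extra point.** If $M=N+1$, then $A=N$. Hence $R_1\asymp N$ and $N\lesssim R_2\lesssim N\log^2N$, although both ratios equal $1$ at $M=N$.

**Fibonacci sizes.** For consecutive Fibonacci numbers, $A=2$. Hence $R_1\lesssim\log N$ and $R_2\lesssim\log^2N$, whereas $R_3\gtrsim N^{1/18}$.

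**Typical sizes.** Hensley [9] proved the following for each fixed $\alpha>0$. Among reduced fractions in $[0,1)$ with denominator at most $x$, the proportion whose partial quotients are all at most $\alpha\log x$ tends to $e^{-12/(\pi^2\alpha)}$. Applying this with a small and a large $\alpha$ gives a corollary of Theorem 3.1.

**Corollary 4.1.** *For every $\eta>0$ there is $C$ such that, for large $x$, all but a proportion $\eta$ of the coprime pairs $N<M<2N\le2x$ satisfy*
$$C^{-1}\log N\le R_1(N,M)\le C\log N,\qquad R_2(N,M)\le C\log^3N .$$

## 5 Conclusion

For $p\le2$, the largest partial quotient of $M/N$ governs the worst-case accuracy of an unrestricted slicer. Beyond the quadratic cost, favorable arithmetic no longer prevents a polynomial loss. The upper bounds concern expressivity, since our constructions use an optimal plan. We have not closed the gap between $\log\log D$ and $\log D$ when $p=1$ and $A$ is bounded. The exact logarithmic factors for $1<p\le2$ and the best exponent for $p>2$ also remain open.

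## Appendix A. Reduction to a Weighted Tour

Let $\theta_k$ be the fractional part of $k\beta$.

*Proof of Proposition 3.2.* Clearly $S\ge W$. Fix orders of both clouds. If $\theta_k\ne0$, the target $y_{\lceil k\beta\rceil}$ receives $\theta_k$ from $x_k$ and $1-\theta_k$ from $x_{k+1}$. This costs at least $2^{1-p}\|k\beta\|c(x_k,x_{k+1})^p$. These targets are distinct because $\beta\ge1$, so $S\ge2^{1-p}\mathcal T$.

For the upper bound, fix an order of $X$ and an optimal plan $\gamma$. The matrix $T^\top\gamma/\beta$ is doubly stochastic. By Birkhoff's theorem, it is the mean of a random ordering of $Y$. With $G=TT^\top$, averaging gives
$$S\le\sum_{k,l,y}G_{lk}\,\frac{\gamma_{x_ky}}{\beta}\,c(x_l,y)^p.\tag{3}$$
The symmetric matrix $G$ has row sums $\beta$. Its only off-diagonal entries are $G_{k,k+1}=G_{k+1,k}=\theta_k(1-\theta_k)\le\|k\beta\|$. Apply $c(x_l,y)\le c(x_l,x_k)+c(x_k,y)$ and Minkowski's inequality to (3), and minimize over the order. ∎

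*Proof of Proposition 3.3.* Put $\bar y_k=\beta^{-1}\sum_y\gamma_{x_ky}\,y$ and $z_k=x_k+\bar y_k\in[0,2]^d$. Expanding the squares in (3) gives
$$S-W\le2\sum_k\theta_k(1-\theta_k)\langle x_k-x_{k+1},\bar y_k-\bar y_{k+1}\rangle\le\frac18\sum_k|z_k-z_{k+1}|^2 .$$
The Hilbert curve is a surjection $H:[0,1]\to[0,1]^d$ with $|H(s)-H(t)|\le2\sqrt{d+3}\,|s-t|^{1/d}$ (see [16]). Order the sources by chosen preimages of $z_k/2$. By concavity, the last sum is at most $16(d+3)N^{1-2/d}$. ∎

## Appendix B. Upper Bounds

By Proposition 3.2, it suffices to bound $\mathcal T/W$.

### 1. Sampling and flows modulo one

*Systematic sampling* [12] rounds a list of nonnegative weights $m_j$ with integer sum to
$$z_j=\lfloor U+m_1+\dots+m_j\rfloor-\lfloor U+m_1+\dots+m_{j-1}\rfloor,$$
where $U$ is uniform on $[0,1)$. For every interval $I$ of the list, $z(I)$ is $\lfloor m(I)\rfloor$ or $\lceil m(I)\rceil$ and has mean $m(I)$. In particular, $\mathbb E|z(I)-m(I)|\le2\|m(I)\|$.

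A *flow* for masses $m$ on a finite set is an antisymmetric function $\varphi$ satisfying $\sum_{x'}\varphi(x,x')\equiv m(x)\pmod1$. Its cost is $\sum_{\{x,x'\}}|\varphi(x,x')|\,\omega(x,x')$, where $\omega=c^p$ unless stated otherwise. The absolute flow across the boundary of any set $V$ is at least $\|m(V)\|$. Summing a flow over the fibers of a map gives a flow for the image masses.

In a rooted tree, $V_e$ denotes the set of vertices below the edge $e$.

**Lemma B.1.** *(a) The constant masses $\beta$ on $X$ have a flow of cost at most $2^pW$.*

*(b) For masses with integer sum and any $\omega\ge0$, the least cost of a flow is the minimum of $\sum_e\|m(V_e)\|\,\omega(e)$ over spanning trees.*

*Proof.* (a) For an optimal $\gamma$, send $\gamma_{xy}$ from $x$ to a fixed nearest source of $y$. The distance is at most $2c(x,y)$. Each source sends $\beta$ and receives an integer.

(b) If the support of a flow contains a cycle, add a circulation along it. The cost is affine until an edge vanishes, so some edge can be removed without increasing the cost. Repeat, complete the resulting forest to a tree, and apply the boundary bound to each $V_e$. Conversely, the smallest signed residues of the numbers $m(V_e)$ define a flow on any tree. ∎

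### 2. Assembling an order by Euclid's algorithm

A *block* is a list of sources together with an *anchor* in $X$ and a real *charge*. The charge is congruent modulo one to $\beta$ times the length of the list.

Start with the $N$ singletons, each anchored at itself with charge $\epsilon_0$. Add $r_0$ empty blocks of charge $-1$, with anchors of our choice. The total charge is zero.

At each stage there are *large* and *small* blocks. Their charges have opposite signs and absolute values $B\ge s>0$, so there are $B/s$ times as many small blocks as large ones. Choose an integer $h$ with $B/(8s)\le h\le B/s$. Append $h$ small blocks to each large block, add the charges, and choose a new anchor.

The new blocks and the unused small blocks are the two kinds at the next stage. If $B=hs$, all charges are now zero, and we concatenate the blocks arbitrarily.

Let $B_t$ be the value of $B$ at stage $t\ge0$. It is nonincreasing, and $B_{t+2}\le\frac78B_t$. All charges are multiples of $1/D$, so there are $O(\log D)$ stages. Also $(B,s)$ always has the form $(\epsilon_{i-1}-j\epsilon_i,\epsilon_i)$, so $B\le(A+1)s$.

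The *circuit* of a new block starts at its anchor, visits the anchors of its parts in order, and returns. Let $\mathcal C_t$ be the sum of $c^p$ over all steps of the circuits of stage $t$.

**Lemma B.2.** $\mathcal T\lesssim\sum_tB_t\mathcal C_t$.

*Proof.* Consider consecutive sources $x_k,x_{k+1}$ in the final order. If they never share a block, then $\|k\beta\|=0$. Otherwise, suppose they first do so at stage $t$.

Modulo one, $k\beta$ is a sum containing at most one partial sum of charges from each stage $u\ge t$. The term from stage $u$ has absolute value at most $B_u$. Thus $\|k\beta\|\lesssim B_t$.

Join $x_k$ to $x_{k+1}$ through the anchors of the blocks ending with $x_k$, followed by those of the blocks starting with $x_{k+1}$. This path uses at most three circuit steps from each stage $u\le t$, allowing for an empty block at stage $0$. No step is used for two values of $k$.

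By Hölder's inequality, $c(x_k,x_{k+1})^p\lesssim\sum(t-u+1)^{2p}\ell^p$, where the sum runs over these steps and $\ell$ is the step length. Finally, $B_t(t-u+1)^{2p}\lesssim B_u$. ∎

### 3. Proof of Theorem 3.1(2) for $p=1$

By Lemma B.1, there is a rooted tree on $X$ with edge lengths $\ell_e$ such that
$$\sum_ew_e\ell_e\le2W,\qquad w_e:=\big\|\beta|V_e|\big\|.$$
We route all circuits along this tree. Let $F_e$ be the total charge anchored in $V_e$. Each edge is *closed* until we *open* it, permanently. We maintain two invariants at the start of stage $t$, with $B_{-1}=1$:

- closed edges satisfy $|F_e|=w_e$;
- all edges satisfy $|F_e|\le5B_{t-1}$.

Anchor the empty blocks by systematic sampling of the constant weights $\epsilon_0$ in depth-first preorder. Then $|F_e|\le1$. Open $e$ if $|F_e|\ne w_e$, which has probability at most $w_e$.

At each stage, take $h=\max(1,\lfloor B/(4s)\rfloor)$ and first open every edge with $w_e>s/4$. Throughout the stage, *components* are those formed by the edges open at this moment. A component is *poor* if fewer than $h$ small blocks are anchored in it.

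**Step 1: Remove weight from poor components.** Give each small block weight $s/B$, and call this measure $m$. If $L$ counts large blocks, then $|m(V_e)-L(V_e)|=|F_e|/B$.

Process the components from the root downward. A poor component passes all the weight it holds to its child components, in proportion to the values $w_e$ of the connecting edges. Any other component adds what it receives to one of its small blocks.

We claim that at most $2w_e/B$ passes through a closed edge $e$. Consider a poor component with $j$ small blocks and total charge $\chi$. Let $w\le s/4$ be the value on its parent edge, with $w=0$ at the root. Let $\Sigma$ be the sum of the values on its child edges.

The first invariant gives $\Sigma\ge\big||\chi|-w\big|$. By induction, the component holds weight at most $(js+2w)/B$. There are two cases.

- If $j=0$, then $\chi$ is a multiple of $B$, so $\Sigma\ge w$.
- If $j\ge1$, then $js\le B/4$. Hence $|\chi|\ge js\ge4w$, and $2\Sigma\ge js+2w$.

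In both cases the component holds at most $2\Sigma/B$, proving the claim.

Call the resulting measure $m'$. Each component relocates weight at most $1$, so $|m'(V_e)-m(V_e)|\le1$ for every edge. For closed edges, $|m'(V_e)-L(V_e)|\le3w_e/B$.

**Step 2: Sample leaders.** List the small blocks of the root component in preorder of their anchors. Then list the subtrees hanging from that component recursively, in preorder of their attachment vertices. The blocks in $V_e$ form one interval if $e$ is closed, and at most two intervals otherwise.

Apply systematic sampling to $m'$. Call the selected blocks *leaders*, and let $z$ count them. There is one leader per large block, and
$$|z(V_e)-m(V_e)|\le3 .\tag{4}$$
Open each closed edge with $z(V_e)\ne L(V_e)$. Given the past, this has probability at most $3w_e/B$.

**Step 3: Form batches.** For each leader, choose a *batch* of $h$ consecutive small blocks in its component, including the leader. This is possible because $m'$ vanishes on poor components.

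The batches are disjoint. If $h=1$, no weight was moved and all weights are at most $1$, so no block is sampled twice. If $h\ge2$, any run of at most $2h-1$ blocks in a component has weight at most $2hs/B\le1/2$. It therefore contains at most one leader, counted with multiplicity.

Match the large blocks to the leaders from the bottom of the tree upward. Exactly $|z(V_e)-L(V_e)|$ pairs then cross $e$. Append each batch, in order, to its large block, and use the leader's anchor as the new anchor.

At most two batches have anchors on both sides of a given edge. By (4), the circuits cross $e$ at most $14+2|F_e|/B$ times. The new charge in $V_e$ has absolute value at most $3B+2hs\le5B$. An edge that is still closed is not crossed, and its $F_e$ is unchanged. Both invariants are preserved.

**Step 4: Sum the costs.** Suppose $e$ opens at stage $\tau$, taking $\tau=0$ for the initial openings. By geometric decay, its contribution to $\sum_tB_t\mathcal C_t$ is $O((w_e+B_\tau)\ell_e)$.

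If it opens because $w_e>s/4$, then $B_\tau\le4(A+1)w_e$. Random opening contributes at most $3w_e$ to $\mathbb EB_\tau$ per stage, and at most $w_e$ initially. Lemma B.2 now gives
$$\mathcal T\lesssim(A+\log D)\sum_ew_e\ell_e\lesssim(A+\log D)\,W.\qquad∎$$

### 4. Quantizing the source cloud

From now on, let $1<p\le2$. Put $\Lambda=1$ if $p<2$ and $\Lambda=\log D$ if $p=2$. Identify a list of points, with repetitions allowed, with its uniform measure, and define
$$Q(r)=\min_{Z\in X^r}r\,\mathrm{OT}_p^p(\mu,Z).$$

**Lemma B.3.** *If $0\le i<n$ and $u\in\{1,\dots,a_{i+1}\}$, then $Q(ur_i)\lesssim q_{i+1}\Lambda W$.*

*Proof.* Write $q=q_{i+1}$, $E=q\Lambda W$ and $\delta=u\epsilon_i\in[1/(2q),1]$. We must transport the constant masses $\delta$ on $X$ to nonnegative integer masses at cost $O(E)$.

Let $\varphi$ be the flow of Lemma B.1(a). By (1), $(-1)^iuq_i\varphi$ is a flow for $\delta$ of cost $O(qW)$.

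Put $k=\lceil1/(2\delta)\rceil\le q$. If $k=1$, go directly to Step 4. Otherwise, let $\rho(x)>0$ be the smallest radius of a closed ball about $x$ containing at least $k$ sources. The function $\rho$ is $1$-Lipschitz.

**Step 1: A cut inequality.** We use a cutset argument in the manner of [14]. Let $g\ge0$ have fewer than $k$ nonzero values on $X$, sorted as $g_1\ge\dots\ge g_k=0$. The flow across the boundary of the top $j$ points is at least $\|j\beta\|$. Hence
$$\mathcal E(g):=\sum_{\{x,x'\}}|\varphi(x,x')|\,|g(x)-g(x')|^p\ge\sum_{j<k}\|j\beta\|(g_j-g_{j+1})^p .$$
By (1), the points $j\beta$ with $0\le j<q$ are $1/(2q)$-separated modulo one. So the $l$-th smallest of the numbers $\|j\beta\|$, $1\le j<q$, is at least $l/(4q)$. Hölder's inequality gives
$$g_1^p\le4q\Big(\sum_{l<q}l^{-1/(p-1)}\Big)^{p-1}\mathcal E(g)\lesssim q\Lambda\,\mathcal E(g).\tag{5}$$
This is the only place where $p\le2$ is used.

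**Step 2: Pass to a net.** Choose a maximal set $\mathcal N\subset X$ whose open balls of radii $\rho(v)/10$ are disjoint in $X$. Apply (5) to the functions $(\rho(v)/10-c(v,\cdot))_+$. They are $1$-Lipschitz and have disjoint supports, so
$$\sum_{v\in\mathcal N}\rho(v)^p\lesssim E.\tag{6}$$

By maximality and the Lipschitz property, there is a map $\pi:X\to\mathcal N$ with
$$c(x,\pi x)\le\tfrac14\min(\rho(x),\rho(\pi x)).$$
Each fiber has fewer than $k$ points, and hence mass at most $1/2$.

Call $v,v'\in\mathcal N$ *near* if $c(v,v')\le2\min(\rho(v),\rho(v'))$. If $\pi x,\pi x'$ are not near, then $\rho(\pi x)+\rho(\pi x')\le2c(\pi x,\pi x')$. It follows that $c(\pi x,\pi x')\le2c(x,x')$.

The image of the flow for $\delta$ therefore costs $O(qW)$ if near pairs are given cost zero. Apply Lemma B.1(b) with these costs. In the resulting tree, a near edge carries at most $1/2$, and its length is at most twice the value of $\rho$ at its lower endpoint. By (6), the masses on $\mathcal N$ have a flow of true cost $O(E)$.

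**Step 3: Gather mass at centers.** We use a greedy clustering familiar from facility location [15]. Scan $\mathcal N$ by increasing $\rho$, and make $v$ a *center* unless an earlier center lies within $4\rho(v)$. Let $\sigma v$ be a nearest center to $v$, so that $c(v,\sigma v)\le4\rho(v)$.

By (6), moving the mass at each $x$ to $\sigma\pi x$ costs $O(E)$. Distinct net points satisfy $c(v,v')\ge\max(\rho(v),\rho(v'))/10$, so $\sigma$ is $81$-Lipschitz. The masses at the centers thus have a flow of cost $O(E)$.

If $v$ is a center and $c(x,v)\le\rho(v)$, then $c(\pi x,v)\le\frac32\rho(v)$. All other centers are farther than $4\rho(v)$ from $v$, so $\sigma\pi x=v$. Each center therefore has mass at least $k\delta\ge1/2$.

**Step 4: Round the masses.** We now have masses $m\ge1/2$ with a flow of cost $O(E)$. Take the tree of Lemma B.1(b) and sample systematically in preorder. Some outcome $z$ satisfies
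$$|\Delta_e|\le1,\qquad\sum_e|\Delta_e|\,\ell_e^p\lesssim E,\qquad\text{where }\Delta_e=m(V_e)-z(V_e).$$

Let $\mathrm d_p$ be the $p$-Wasserstein distance between unnormalized measures of equal mass. Consider the supply $3m$ and the demand $z+2m$. Both are at least $1$ at every vertex. At the lower endpoint of each edge $e$, set aside supply $\Delta_e^+$ and demand $\Delta_e^-$.

What remains at a vertex, together with what its children set aside, is balanced. Transporting within each of these stars gives
$$\mathrm d_p(3m,z+2m)^p\le2^{p-1}\sum_e|\Delta_e|\,\ell_e^p\lesssim E.$$
Finally, the triangle inequality gives
$$3^{1/p}\mathrm d_p(m,z)=\mathrm d_p(3m,3z)\le\mathrm d_p(3m,z+2m)+2^{1/p}\mathrm d_p(m,z).$$
Thus $\mathrm d_p(m,z)^p\lesssim E$. Composing with the transport of Step 3 proves the lemma. ∎

### 5. Proof of Theorem 3.1(2) for $1<p\le2$

We use Sekanina's traversal of a rooted tree [13]. During a depth-first walk, record even-depth vertices at their first visit and odd-depth vertices at their last. Consecutive records, cyclically, are at most three steps apart, and each edge is walked twice. So the sum of $c^p$ around this cycle is at most $2\cdot3^{p-1}\sum_e\ell_e^p$.

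Run the assembly with $h=a_{i+1}$ at stage $i$, for $0\le i<n$. There are then $r_i$ large blocks and $r_{i-1}$ small ones, and $B_i=\epsilon_{i-1}$. Put $E_i=q_{i+1}\Lambda W$. Let $H_i$ attain $Q(r_i)$, with $H_{-1}=X$ and $H_n=\emptyset$. We maintain two invariants at stage $i$:

- the small blocks are anchored bijectively at $H_{i-1}$;
- the anchors of the large blocks are matched to $H_i$ at expected cost $O(E_i)$.

To start, anchor the empty blocks at $H_0$.

Write $a_{i+1}=\sum_{j=0}^Jd_j2^j$ with $d_j\in\{1,2\}$. Let $Z_j$ attain $Q(2^jr_i)$, with $Z_0=H_i$. By Birkhoff's theorem, some optimal plan from $Z_{j+1}$ to $Z_j$ is a two-to-one map. By Lemma B.3 and the triangle inequality, the sum of $c^p$ over its pairs is $O(E_i)$. These maps form $r_i$ binary trees rooted at $H_i$, with total edge cost $O(JE_i)$.

Put $d_j$ seats at each point of $Z_j$ and one seat at each point of $H_{i+1}$. This gives $a_{i+1}r_i+r_{i+1}=r_{i-1}$ seats, one per small block.

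For each copy of a list $Z$ among the seats, take $|Z|$ times an optimal coupling of $H_{i-1}$ and $Z$. Side by side, these matrices form a doubly stochastic matrix. Birkhoff's theorem gives a random seating in which filling that copy of $Z$ has expected cost
$$|Z|\,\mathrm{OT}_p^p(H_{i-1},Z)\lesssim Q(r_{i-1})+Q(|Z|).$$
This is $O(E_i)$ for $Z=Z_j$ and $O(E_{i+1})$ for a nonempty $Z=H_{i+1}$. The constants do not depend on earlier stages.

Leave the blocks seated at $H_{i+1}$ unused. They are the next large blocks and satisfy the second invariant. For each binary tree, append its $a_{i+1}$ seated blocks, in Sekanina's order, to the large block matched to its root. Anchor the result at that root, which gives the first invariant.

We obtain $\mathbb E\mathcal C_i\lesssim\log(2a_{i+1})E_i$. Also $\epsilon_{i-1}q_{i+1}\le A+1$, $\prod_{i\ge1}a_i\le D$ and $n\lesssim\log D$. Lemma B.2 therefore yields
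$$\mathcal T\lesssim A\Lambda W\sum_{i=1}^n\log(2a_i)\lesssim A\Lambda W\log D.\qquad∎$$

## Appendix C. Lower Bounds

### 1. Reduction to coprime sizes

Start with clouds of sizes $D$ and $D\beta$. Extend them to sizes $N$ and $M$ by placing all additional points at one distant location. This does not increase $W$.

The support graph of $T$ has $N/D$ connected components, each a copy of the graph for the reduced sizes. When the new location is far enough away, an optimal pair of orders must put the original points in one component. So $S$ is unchanged, and $R_p(N,M)\ge R_p(D,D\beta)$.

We may thus assume $N=D$. By Proposition 3.2, it suffices to bound $\mathcal T/W$ from below. Each value $j/N$ occurs at most twice among the weights $\|k\beta\|$, $1\le k<N$. Hence
$$\text{any $m$ steps of a tour have total weight at least }\frac{m^2}{4N}.\tag{7}$$
An *$i$-cluster* consists of $q_i$ sources and $b_i$ targets at one location. Its mass imbalance is $(-1)^i\epsilon_i$.

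### 2. The bound $R_p\gtrsim A$

Fix $0\le i<n$. Place $K=r_{i-1}\ge2$ copies of an $i$-cluster at vertices of a regular simplex with unit edges. Put the remaining $r_iq_{i-1}$ sources and $r_ib_{i-1}$ targets at one more vertex, where $b_{-1}=1$.

Then $W\le Kr_i/N$. Every tour changes cluster at least $K-1$ times, so (7) gives $\mathcal T\ge K^2/(16N)$. Thus $\mathcal T/W\ge a_{i+1}/16$. ∎

### 3. The bound $R_p\gtrsim\log\log(2N)$

We may assume that $N$ is large and $A\le\log N$. Choose $i$ with $q_i\le N^{2/3}<q_{i+1}$. Put $q=q_i$, $\epsilon=\epsilon_i$ and $K=\lfloor N/q\rfloor$. By (1),
$$q\epsilon\le1,\qquad K\ge N^{1/3}/2,\qquad K\epsilon\le2AN^{-1/3}.$$

Place $K$ copies of an $i$-cluster and one remainder cluster on a unit simplex. The remainder has fewer than $q$ sources. Its number of targets is the integer $\beta(N-Kq)\pm K\epsilon>-1$, so the construction is valid. We have $W\le K\epsilon$.

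Put $u_0=\log^2N$. It suffices to consider a tour of cost at most $K\epsilon u_0<1/2$. Let $\vartheta_k\in[-\frac12,\frac12)$ represent $(-1)^ik\beta$ modulo one. Call $k$ a *break* if $k\in\{0,N\}$ or the tour changes cluster at step $k$. The tour costs $\sum_{\text{breaks}}|\vartheta_k|$.

The *increment* of a run $x_{k+1},\dots,x_l$ is $\vartheta_l-\vartheta_k$. For each $i$-cluster, the increments of its maximal runs sum to a number that is congruent to $\epsilon$ and has absolute value below $1/2$. They therefore sum to $\epsilon$.

Fix $u\ge u_0$ with $u^4\le K$. Call a cluster *special* if it is the remainder or adjoins a break with $|\vartheta_k|>u^4\epsilon$. There are at most $2K/u^3+1\le3K/u^3\le K/2$ special clusters. The whole tour has increment zero. Hence the maximal runs of sources from special clusters have total increment at most $-K\epsilon/2$.

Consider those runs whose two ends both satisfy $|\vartheta|\le u\epsilon$. By (2), each has length at least $1/(6Au\epsilon)\ge q/(6Au)$. There are at most $3Kq/u^3$ special sources, and so at most $18AK/u^2$ such runs. Their absolute increments sum to at most $36AK\epsilon/u\le K\epsilon/4$.

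The other maximal special runs thus have absolute increments summing to at least $K\epsilon/4$. Their ends are distinct breaks. Each end is $0$ or $N$, or adjoins a cluster that is not special, so it satisfies $|\vartheta|\le u^4\epsilon$. Consequently,
$$\sum_{\substack{k\text{ a break}\\ u\epsilon<|\vartheta_k|\le u^4\epsilon}}|\vartheta_k|\ge\frac{K\epsilon}8 .$$
The choices $u=u_0^{4^j}$ give $\gtrsim\log\log N$ disjoint ranges. Summing over them completes the proof of Theorem 3.1(1). ∎

### 4. Proof of Theorem 3.1(3)

Put $\kappa=1-2/p$. Since $R_p\gtrsim A$, we may assume that $A\le N^{\kappa/6}$ and $N$ is large. Choose $i$ with $q=q_i\le\sqrt N<q_{i+1}$, so that $q\ge\sqrt N/(2A)$. Set
$$t=\lceil q^{2/p}\rceil\le q,\qquad K=\Big\lfloor\frac N{q+t}\Big\rfloor,\qquad N'=N-Kq,\qquad \ell=(tq)^{1/p}.$$
Then $K\ge N/(4q)\ge q/4$ and $Kt\le N'\le9Kt$.

In the plane, place $i$-clusters at $(jt,\ell)$ for $1\le j\le K$. Place the remaining sources at $(1,0),\dots,(N',0)$.

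Balance each cluster by moving mass $\epsilon_i$ to or from the source directly below it. This costs $K\epsilon_i\ell^p\le Kt$. The masses on the line are now at least $1/2$ and sum to $M-Kb_i$.

Place the remaining targets on the line by rounding down the partial sums of these masses. The monotone plan carries less than one unit across each gap and moves mass by at most $2$. By the triangle inequality, $W\lesssim Kt+N'\lesssim Kt$.

Every tour makes at least $K-1$ passages from one cluster to a different cluster with only line sources in between. There are two cases.

- At least $K/4$ passages are single steps. Each has length at least $t$, so by (7) they cost $\gtrsim t^pK^2/N\gtrsim Kq$.
- At least $K/2$ passages visit the line. Since $N'\le9Kt$, at least $K/4$ of them contain $k\le36t$ line sources. In each such passage, the first and last steps have length at least $\ell$. By (2), their weights sum to at least $\|k\beta\|\gtrsim1/(At)$. The total cost is $\gtrsim K\ell^p/(At)=Kq/A$.

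In either case,
$$\frac{\mathcal T}{W}\gtrsim\frac q{At}\gtrsim\frac{q^\kappa}{A}\gtrsim\frac{N^{\kappa/2}}{A^2}\ge N^{\kappa/6}=N^{(p-2)/(6p)}.\qquad∎$$
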